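\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\width}{width}
\DeclareMathOperator{\Vol}{Vol}

\title{The Limits of Sparsity in Contextual Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller posts prices for $T$ products with adversarial feature vectors in the Euclidean unit ball of $\R^d$ and sees only whether each product sells. The buyer's valuation is linear and noiseless, and is given by a fixed vector in the same ball. We ask how far the $O(d\log\log T+d\log d)$ regret bound of Liu, Paes Leme and Schneider can be improved when this vector is $s$-sparse. Earlier lower bounds leave room for a seller who pays for the ambient dimension once and then has regret $O(s\log\log T)$.

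We show that no such seller exists, even for $s=2$. Let $T\ge d^2$. If the features are chosen adaptively and $s\ge3$, the minimax regret is $\Theta(d\log\log_d T)$, the same as with no sparsity at all. If the features are fixed in advance and $s\ge2$, the minimax regret of randomized sellers is
\[
\Theta\left(d+\frac{d\log\log_d T}{\log(2d/s)}\right).
\]
These bounds separate adaptive from oblivious features, and deterministic from randomized sellers. For $s=1$ the minimax regret is $\Theta(\sqrt d+\log\log T)$ in both models.
\end{abstract}

\section{Introduction}

In \emph{contextual pricing} a buyer values a product with features $x\in\R^d$ at $\ip vx$, where the vector $v$ is hidden from the seller. In round $t$ an adversary presents a context $x_t$ and the seller posts a price $y_t$. The product sells if $y_t$ is at most $u_t=\ip v{x_t}$, and this one bit is all that the seller learns. The \emph{regret} is the sum over $T$ rounds of the pricing loss
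\[
u_t-y_t\cdot\one\{y_t\le u_t\}.
\]
When $v$ and the contexts lie in the unit ball, Liu, Paes Leme and Schneider \cite{LPS} achieve regret $O(d\log\log T+d\log d)$.

The same paper considers a buyer who cares about only $s$ of the features. For the symmetric loss $|y_t-u_t|$ it obtains regret $O(s^2\log^2d)$, so the ambient dimension nearly disappears. For the pricing loss it gives an $\Omega(\sqrt d)$ lower bound, valid for $s=1$. Combining this with the lower bound in dimension $s$ \cite{KL,PS} places the regret of sparse pricing, for large $T$, between
\[
\sqrt d+s\log\log T\qquad\text{and}\qquad d\log\log T .
\]
We know of no improvement to either side. The left side suggests a natural plan: spend $\mathrm{poly}(d)$ to find the relevant features, and then solve an $s$-dimensional problem.

\paragraph{Regret bounds for sparse valuations}
This plan fails for every $s\ge2$. We prove the following minimax rates, with absolute constants, for all $d\ge2$ and $T\ge d^2$. Here $\Lambda=\log\log_dT$.
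\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
& oblivious contexts & adaptive contexts, or deterministic seller\\\hline
$s=1$ & $\Theta(\sqrt d+\log\log T)$ & $\Theta(\sqrt d+\log\log T)$\\
$s=2$ & $\Theta(d+d\Lambda/\log d)$ & $\Omega(d+d\Lambda/\log d)$ and $O(d\Lambda)$\\
$3\le s\le d$ & $\Theta(d+d\Lambda/\log(2d/s))$ & $\Theta(d\Lambda)$
\end{tabular}
\end{center}
With adaptive contexts, three relevant features are as hard as $d$. With oblivious contexts and $s\ge2$, sparsity improves the leading term by exactly a factor of order $\log(2d/s)$. For example, when $s=3$ and $T=2^d$ the two rates are $d\log d$ and $d$. No such separation occurs for dense valuations. The one entry we do not determine is $s=2$ in the right column, where a factor of $\log d$ remains.

\paragraph{The cost of confirming a valuation}
Suppose the seller has a correct guess for $v$. Sales at the guessed values can never reveal that the buyer would have paid more. To exclude this possibility the seller must overprice, and so lose a sale, at least once per feature. Both of our lower bounds force these $\Omega(d)$ checks to be repeated at many scales.

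An adaptive adversary watches where the seller overpriced and zooms in on the alternatives that survived that check. An oblivious adversary cannot do this. It instead hides a small extra coefficient below the seller's uncertainty about the large coefficients. Each time that uncertainty shrinks enough, all features have to be checked again.

\paragraph{A shattering potential}
To match the oblivious lower bound we must pass from accuracy $\epsilon$ to accuracy $\epsilon^{2d/s}$ while losing only $O(d)$ sales. For the same price, the volume argument of \cite{LPS} reaches only $\epsilon^2$. Our seller overprices at rare random times. We analyze this by counting the sets of future rounds on which every pattern of high and low prices can leave the seller uncertain. Such sets have size $O(d)$, and the bound does not depend on the target accuracy. In every uncertain round, the logarithm of their number falls in expectation by at least the entropy of the seller's coin.

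\paragraph{Summary of main results} For $T\ge d^2$ we prove:
\begin{itemize}
\item Lower bounds of $\Omega(d\Lambda)$ for $s\ge3$ with adaptive contexts, and of $\Omega(d+d\Lambda/\log(2d/s))$ for $s\ge2$ with oblivious contexts. Both hold for randomized sellers (Section~\ref{sec:lower}).
\item Matching upper bounds, deterministic in the first case (Section~\ref{sec:dense}) and randomized in the second (Section~\ref{sec:obl}). We make no claim about running time.
\item A deterministic $O(\sqrt d+\log\log T)$ bound for $s=1$. Thus the $\Omega(\sqrt d)$ bound of \cite{LPS} is tight for the class and horizon for which it was stated (Section~\ref{sec:one}).
\end{itemize}

\paragraph{Related work}
Kleinberg and Leighton \cite{KL} proved the $\Theta(\log\log T)$ bound in one dimension, and the contextual problem was developed in \cite{CLP,LPV,PS,LPS}. For the symmetric loss in the Euclidean ball the optimal regret is now known to be $\Theta(\sqrt d)$ \cite{Cosson,Sakaue}. Javanmard and Nazerzadeh \cite{JN} obtain $O(s\log d\log T)$ regret for sparse pricing in a different model, with i.i.d.\ features, noisy valuations and a benchmark that does not see the noise.

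The need to pay for one-sided checks is familiar from \emph{apple tasting} \cite{HLL}, where deterministic and randomized learners are also known to differ \cite{CM}. Lemma~\ref{lem:base} is the standard argument from that literature, applied to contexts like those of \cite[Section 4.4]{LPS}. Feng, Ma, Peng and Wan \cite{FMPW} use a related obstruction to prove polynomial lower bounds in principal--agent games. The doubly exponential scales in our constructions follow \cite{KL}.

Our algorithms take the Steiner potential, its version for nets, and randomly perturbed guesses from \cite{LPS}. Lemma~\ref{lem:shatter} adapts Pajor's proof of the Sauer--Shelah lemma \cite{Pajor}. Alon, Hanneke, Holzman and Moran \cite{AHHM} used the number of shattered sets as a potential in their work on partial concept classes. Lemma~\ref{lem:span} is the usual determinant bound on the eluder dimension of linear functions \cite{RV}.

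\section{Lower Bounds for Sparse Pricing}\label{sec:lower}

Let $\B$ be the Euclidean unit ball of $\R^d$ and let $V_s$ be the set of vectors in $\B$ with at most $s$ nonzero coordinates. The hidden vector $v\in V_s$ is fixed before play, contexts lie in $\B$, and prices are real numbers. The seller knows $d$, $s$ and $T$. Throughout, $d\ge2$, $1\le s\le d$, $T\ge d^2$, $\log$ has base $2$, and $\Lambda=\log\log_dT\ge1$.

A round without a sale is a \emph{rejection}. A sale costs $u_t-y_t$ and a rejection costs $u_t\le1$. Our upper bounds remain valid if a rejection is charged $\max\{u_t,0\}$, and our lower bounds use only nonnegative values.

An \emph{oblivious} adversary fixes all contexts in advance. An \emph{adaptive} adversary may choose $x_t$ as a function of earlier prices and outcomes. Let $R^{\rm ob}$ and $R^{\rm ad}$ be the corresponding minimax expected regrets of randomized sellers. Against a deterministic seller the two adversaries are equally strong, and we write $R^{\rm det}$ for that minimax regret. Then
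\[
R^{\rm ob}\le R^{\rm ad}\le R^{\rm det}.
\]

In this section, runs under different hidden vectors always use the same random seed for the seller. Unused rounds are filled with the context $0$. We will also need the integer $Q=d^{\lfloor\sqrt{\log_dT}\rfloor}$, which satisfies
\begin{equation}\label{eq:Q}
Q\ge d,\qquad Q\ge d\Lambda/4,\qquad \log\log_QT\ge\Lambda/2 .
\end{equation}

We begin with the cost of checking each feature once.

\begin{lemma}\label{lem:base}
We have $R^{\rm ob}\ge\sqrt d/8$ for $s=1$, and $R^{\rm ob}\ge d/16$ for $s\ge2$.
\end{lemma}

\begin{proof}
Suppose that $v_1,\dots,v_d\in V_s$ and $x^2,\dots,x^d\in\B$ satisfy $\ip{v_i}{x^j}=a+b\one\{i=j\}$ with $a,b>0$. Present each $x^j$ for $d$ rounds. If under $v_1$ each context is rejected at least once with probability at least $1/2$, the expected regret is at least $(d-1)a/2$. Otherwise, for some $j$, all prices posted for $x^j$ are at most $a$ with probability at least $1/2$. On this event the run under $v_j$ is identical and loses at least $db$. Hence $R^{\rm ob}\ge\frac12\min\{(d-1)a,db\}$.

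For $s=1$ take $v_i=e_i$ and $x^j=\frac1{2\sqrt d}(1,\dots,1)+\frac12e_j$, so that $a=\frac1{2\sqrt d}$ and $b=\frac12$. For $s\ge2$ take $v_1=\frac12e_1$ and $v_j=x^j=\frac12(e_1+e_j)$ for $j\ge2$, so that $a=b=\frac14$.
\end{proof}

\subsection{Adaptive contexts force $\Omega(d\log\log_dT)$ regret for $s\ge3$}\label{sec:adaptive}

Choose distinct coordinate vectors $e_0$ and $f_j,f'_j$ for $1\le j\le J=\lfloor(d-1)/2\rfloor$. Since $d\ge s\ge3$, we have $J\ge d/4$. For $\phi,\theta\in[0,1]$ let
\[
v_0=\tfrac12e_0,\qquad v_{j,\phi}=\tfrac12(e_0+\phi f_j-f'_j),\qquad x_{j,\theta}=\tfrac12(e_0+f_j+\theta f'_j).
\]
All of these lie in $V_3$, and
\begin{equation}\label{eq:values}
\ip{v_0}{x_{j,\theta}}=\frac14,\qquad
\ip{v_{i,\phi}}{x_{j,\theta}}=\frac14+\one\{i=j\}\,\frac{\phi-\theta}4 .
\end{equation}
Set $K=\lfloor\log_3\log_QT\rfloor$, $w_1=1$, $n_k=Q/w_k^2$ and $w_{k+1}=w_k/(2n_k)$. By induction $n_k=\frac12(2Q)^{3^{k-1}}$. The following adversary therefore uses at most $dn_K\le Q^{3^K}\le T$ rounds (and none if $K=0$).

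\begin{algorithm}[H]
\caption{\sc Zooming Adversary}
\begin{algorithmic}
\For{each block $j=1,\dots,J$}
\State Set $l=0$
\For{each stage $k=1,\dots,K$}
\State Present $x_{j,\theta}$ for $\theta=l+w_{k+1},\,l+2w_{k+1},\dots,\,l+n_kw_{k+1}$, stopping at the first rejection
\State If there is a rejection at $\theta$, set $l=\theta-w_{k+1}$
\State Otherwise say that block $j$ \emph{stalls}, and go to the next block
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:stall}
Fix the seller's seed. If block $j$ stalls under $v_0$, then the regret under $v_{j,\phi}$, averaged over a uniform $\phi\in[0,1]$, is at least $Q/64$.
\end{lemma}

\begin{proof}
Consider the run under $v_0$. By induction, at the start of stage $k$ of block $j$ we have $[l,l+w_k]\subseteq[0,1]$, every earlier sale in the block had $\theta\le l$, and every earlier rejection in the block had $\theta\ge l+w_k$. If the block stalls in stage $k$, this stage consists of $n_k$ sales, all with $\theta\le l+w_k/2$.

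Take $\phi\in[l+\frac34w_k,\,l+w_k]$. By \eqref{eq:values}, replacing $v_0$ with $v_{j,\phi}$ does not affect earlier blocks. Within block $j$ it can only raise the value in a round with a sale, and only lower it in a round with a rejection. The two runs thus agree until the block ends. Each of its last $n_k$ sales has price at most $1/4$, so under $v_{j,\phi}$ it loses at least $w_k/16$. The average regret is at least $\frac{w_k}4\cdot n_k\cdot\frac{w_k}{16}=\frac Q{64}$.
\end{proof}

\begin{theorem}\label{thm:adaptive}
For $3\le s\le d$ and $T\ge d^2$ we have $R^{\rm ad}=\Omega(d\log\log_dT)$.
\end{theorem}

\begin{proof}
If some block stalls under $v_0$ with probability at least $1/2$, Lemma~\ref{lem:stall} gives a vector $v_{j,\phi}$ with expected regret at least $Q/128$. Otherwise every block contains $K$ rejections with probability at least $1/2$. Each costs $1/4$, so the expected regret under $v_0$ is at least $JK/8\ge dK/32$. By \eqref{eq:Q}, $Q\ge d\Lambda/4$ and $K\ge\Lambda/4-1$. This proves the theorem for $\Lambda\ge8$, and Lemma~\ref{lem:base} covers $\Lambda<8$.
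\end{proof}

\begin{remark}
The dichotomy in this proof holds for every integer $Q$ with $d\le Q\le T$. A seller who guarantees expected regret below $Q/128$ on $V_3$ must lose $\frac d{32}\lfloor\log_3\log_QT\rfloor$ on the single vector $v_0$. This is so even if $v_0$ is given to the seller in advance as a prediction.
\end{remark}

\subsection{Oblivious contexts force $\Omega(d\log\log_dT/\log(2d/s))$ regret for $s\ge2$}

Let $g=\lfloor s/2\rfloor$ and $M=\lfloor d/g\rfloor-1$. Then $g+1\le s$, $1\le M\le3d/s$ and $gM\ge d/3$. We form $g$ groups of $M$ products, where the products in a group share one unknown value.

Choose distinct coordinate vectors $e_i$ and $e_{ij}$ for $i\in[g]$ and $j\in[M]$. Let $b_1,\dots,b_g$ be independent and uniform on $[\frac12,\frac12+\frac1{4d}]$, and put
\[
v_b=b_1e_1+\sum_{i=2}^g(b_i-b_1)e_i,\qquad
x_{ij}=\tfrac12\big(e_1+\one\{i\ne1\}e_i+e_{ij}\big).
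\]
Then $\ip{v_b}{x_{ij}}=b_i/2$ and $\|v_b\|_2\le5/8$. For $0\le\gamma\le1/4$ the vector $v_b+\gamma e_{ij}$ also lies in $V_s$. It raises the value of $x_{ij}$ by $\gamma/2$ and leaves the other values unchanged.

Set
\[
A=32M,\qquad n_k=Q^{A^k},\qquad \gamma_k=4Q/n_k ,
\]
and let $K$ be the largest integer with $2A^K\le\log_QT$. Assume for now that $K\ge1$. The context sequence has $K$ phases, and phase $k$ presents every $x_{ij}$ exactly $n_k$ times in a fixed order. This takes at most $2dn_K\le n_K^2\le T$ rounds.

Fix a group $i$. In the run under $v_b$, let $X_k$ be the number of rejections in this group during phase $k$, and let
\[
W_k=\sum_{l\le k}2^{l-k}X_l .
\]
When $W_k$ is small, the earlier phases cannot have located $b_i$ to within $\gamma_k$.

\begin{lemma}\label{lem:mask}
Let $E_k$ be the event that $W_k\le M$ and that some price posted in group $i$ before phase $k$ lies in $(\frac{b_i}2,\frac{b_i+\gamma_k}2]$. Then $\Pr[E_k]\le1/4$.
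\end{lemma}

\begin{proof}
The event $E_1$ is empty, so let $k\ge2$. Condition on the seed and on all $b_{i'}$ with $i'\ne i$. The first $k-1$ phases are then determined by the set of rounds of group $i$ that end in rejection. If $W_k\le M$ then $X_l\le2^{k-l}M$ for all $l<k$. The number of possibilities for this set is therefore at most
\[
\prod_{l<k}(Mn_l+1)^{2^{k-l}M}\le\prod_{l<k}n_l^{2^{k-l+1}M}\le n_k^{2M\sum_{r\ge1}(2/A)^r}\le n_k^{1/4}.
\]
Each possibility produces at most $2Mn_{k-1}\le n_k^{1/4}$ prices in group $i$. So when $W_k\le M$, all these prices belong to a set of size at most $\sqrt{n_k}$ that does not depend on $b_i$. Any fixed price lies in the stated interval with probability at most $4d\gamma_k$. Hence $\Pr[E_k]\le16dQ/\sqrt{n_k}\le16Q^{-14}\le1/4$.
\end{proof}

\begin{theorem}\label{thm:oblower}
For $2\le s\le d$ and $T\ge d^2$ we have $R^{\rm ob}=\Omega\big(d+d\log\log_dT/\log(2d/s)\big)$.
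\end{theorem}

\begin{proof}
We show that $R^{\rm ob}\ge\min\{Q,dK/192\}$, which is trivial if $K\le0$. Each rejection costs at least $1/4$. If every group has more than $MK/16$ rejections in expectation over $b$ and the seed, then some $v_b$ has expected regret at least $gMK/64\ge dK/192$.

Otherwise fix a group $i$ with $\E\sum_kX_k\le MK/16$. Since $\sum_kW_k\le2\sum_kX_k$, some phase $k$ has $\E W_k\le M/8$. Then $\Pr[W_k>M]\le1/8$. Since $X_k\le W_k$, there is also a $j$ such that $x_{ij}$ is rejected during phase $k$ with probability at most $1/8$.

With probability at least $1/2$, neither of these two events occurs and neither does $E_k$. In that case no price for $x_{ij}$ in phases $1,\dots,k$ lies in $(\frac{b_i}2,\frac{b_i+\gamma_k}2]$, so the run under $v_b+\gamma_ke_{ij}$ agrees with the run under $v_b$ through phase $k$. In phase $k$ it sells $x_{ij}$ a total of $n_k$ times at prices at most $b_i/2$, and loses at least $n_k\gamma_k/2=2Q$. Thus for some $b$ the expected regret under $v_b+\gamma_ke_{ij}$ is at least $Q$.

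Finally, $\log A\le\log(96d/s)\le7\log(2d/s)$. By \eqref{eq:Q} we get $K\ge\Lambda/(14\log(2d/s))-2$ and $Q\ge d\Lambda/4$. Combining this with Lemma~\ref{lem:base} completes the proof.
\end{proof}

\section{Deterministic Pricing with $O(d\log\log_dT)$ Regret}\label{sec:dense}

For large $T$, the algorithm of \cite{LPS} already matches Theorem~\ref{thm:adaptive}. To match it for every $T\ge d^2$ we change that algorithm at the coarsest scales. The result will also serve as a subroutine in Section~\ref{sec:obl}.

Let $S_t$ be the set of all $v'\in\B$, sparse or not, that satisfy $\ip{v'}{x_\tau}\ge y_\tau$ for every sale and $\ip{v'}{x_\tau}\le y_\tau$ for every rejection at a time $\tau<t$. These sets are convex, compact and decreasing, and they contain $v$. Write
\[
\width_t=\max_{v'\in S_t}\ip{v'}{x_t}-\min_{v'\in S_t}\ip{v'}{x_t}.
\]
Given $0<q\le1/2$ and $0<w\le1$ with $\width_t>w$, put $z=qw/(4d)$. Let $m_t$ be the $q$-quantile of $\ip\cdot{x_t}$ under the uniform distribution on $S_t+z\B$, and define the \emph{Steiner price} $p_t(q,w)=m_t-z$. Note that $u_t-p_t(q,w)\le\width_t+2z$. The next lemma is the argument of \cite[Section 2.2]{LPS} with free parameters.

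\begin{lemma}\label{lem:steiner}
Fix $q$ and $w$, and consider the rounds with $\width_t>w$ in an arbitrary run. The price $p_t(q,w)$ is posted and rejected in at most $d\ln(2/z)/\ln(1/q)$ of them. A sale at a price of at least $p_t(q,w)$ occurs in at most $2d\ln(2/z)/q$ of them.
\end{lemma}

\begin{proof}
The quantity $\Vol(S_t+z\B)$ never increases, and over the whole run it falls by a factor of at most $(2/z)^d$. After a rejection of $m_t-z$, the set $S_{t+1}+z\B$ lies in $\{\ip\cdot{x_t}\le m_t\}$. So the volume is multiplied by at most $q$.

After a sale at $m_t-z$ or more, this set lies in $\{\ip\cdot{x_t}\ge m_t-2z\}$. The body $S_t+z\B$ contains the two cones joining any section orthogonal to $x_t$ to a minimizer and a maximizer of $\ip\cdot{x_t}$. The density of $\ip\cdot{x_t}$ is therefore at most $d/w$, and $[m_t-2z,m_t]$ has probability at most $q/2$. So the volume is multiplied by at most $1-q/2$.
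\end{proof}

Let $w_0=(8d)^{-4}$, $q_0=\frac12d^{-1/4}$ and $\delta=d^{-1/2}$. Call a round \emph{coarse} if $\width_t>w_0$. In coarse rounds we post the larger of a Steiner price and a perceptron price. The first limits the number of sales and the second limits their total loss. The perceptron vector $\theta$ starts at $0$.

\begin{algorithm}[H]
\caption{{\sc Dense Pricing} (one round)}\label{alg:dense}
\begin{algorithmic}
\If{$\width_t>w_0$}
\State Post $y_t=\max\{p_t(q_0,w_0),\ \ip\theta{x_t}-\delta\}$
\State After a sale, set $\theta\gets\theta+\delta^2x_t$
\State After a rejection with $y_t>p_t(q_0,w_0)$, set $\theta\gets\theta-\delta x_t$
\ElsIf{$\width_t>1/T$}
\State Find $w\in\{w_0^{2^i}:i\ge0\}$ with $w^2<\width_t\le w$, and post $p_t(\sqrt w,w^2)$
\Else
\State Post $\min_{v'\in S_t}\ip{v'}{x_t}$
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:dense}
Suppose that Algorithm~\ref{alg:dense} prices any subset of the rounds, and that the other rounds are priced arbitrarily. It prices $O(d^2)$ coarse rounds, and their total loss is $O(d)$. The remaining rounds it prices have total loss $O(d\Lambda)$.
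\end{lemma}

\begin{proof}
By Lemma~\ref{lem:steiner}, its coarse rounds include $N=O(d^{5/4}\log d)$ sales and $O(d)$ rejections of the Steiner price. Let $N'$ count the other coarse rejections. In each of these $\ip{\theta-v}{x_t}>\delta$, so $\|\theta-v\|_2^2$ falls by at least $\delta^2$. In a sale we have $\ip\theta{x_t}\le y_t+\delta$, so $\|\theta-v\|_2^2$ changes by at most
\[
2\delta^2(\ip\theta{x_t}-u_t)+\delta^4\le-2\delta^2(u_t-y_t)+3\delta^3 .
\]
Initially $\|\theta-v\|_2^2\le1$. Summing the changes gives
\[
N'+2\sum_{\text{coarse sales}}(u_t-y_t)\le\delta^{-2}+3\delta N=O(d),
\]
which proves the claims about coarse rounds.

The second branch uses at most $\Lambda+1$ values of $w$. For each of them $2/z=8dw^{-5/2}\le w^{-3}$. Lemma~\ref{lem:steiner} allows at most $6d$ rejections and $6d\ln(1/w)/\sqrt w$ sales, and each sale loses at most $2w$. So each value of $w$ contributes $O(d)$. The last branch loses at most $1$ in total.
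\end{proof}

Using the algorithm in every round and applying Theorem~\ref{thm:adaptive}, we obtain:

\begin{theorem}
For $T\ge d^2$ and every $s$ we have $R^{\rm det}=O(d\log\log_dT)$. If $s\ge3$, both $R^{\rm ad}$ and $R^{\rm det}$ are $\Theta(d\log\log_dT)$.
\end{theorem}

\section{Optimal Pricing for Oblivious Contexts}\label{sec:obl}

\subsection{Strategy for saving a factor of $\log(2d/s)$}

The algorithm works in levels. Each level costs $O(d)$ and raises the accuracy to the power $L=\lceil2d/s\rceil$. Within a level, a fine net of $V_s$ supplies a very precise guess for $u_t$. We usually price just below the guess, and with small probability just above it. Sparsity bounds the number of wrong guesses. The main task is to bound the number of correct guesses that must be checked before $S_t$ becomes thin.

The shattering potential needs each level to consist of few rounds, chosen independently of our coins. We therefore assign levels by looking only at the contexts.

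\begin{definition}
A list of vectors $(x_i)$ \emph{$\epsilon$-spans} $x$ if $x=\sum_ic_ix_i+r$ for some $c$ and $r$ with $\|c\|_1\le1/\epsilon$ and $\|r\|_2\le\epsilon$.
\end{definition}

\begin{lemma}\label{lem:span}
Let $0<\epsilon\le1/(5d)$. In every sequence $x_1,\dots,x_{4d}\in\B$, some term is $\epsilon$-spanned by its predecessors.
\end{lemma}

\begin{proof}
Suppose not, and let $A_j=\epsilon^3I+\sum_{i<j}x_ix_i^\top$. With $c_i=x_i^\top A_j^{-1}x_j$ and $r=\epsilon^3A_j^{-1}x_j$ we have
\[
x_j=\sum_{i<j}c_ix_i+r,\qquad x_j^\top A_j^{-1}x_j=\|c\|_2^2+\epsilon^{-3}\|r\|_2^2 .
\]
Either $\|r\|_2>\epsilon$ or $\|c\|_2^2\ge\|c\|_1^2/(4d)>1/\epsilon$. In both cases $\det A_{j+1}/\det A_j=1+x_j^\top A_j^{-1}x_j>1/\epsilon$. Hence $\det A_{4d+1}>\epsilon^{-d}\ge5^d$. This is impossible, since $A_{4d+1}$ is positive definite with trace at most $5d$.
\end{proof}

\subsection{The shattering potential}

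Let $\sigma_1,\dots,\sigma_N\in\{-1,+1\}$ be independent coins with $\Pr[\sigma_t=+1]=1/n$, where $n\ge2$. Suppose that a fixed rule decides from $\sigma_1,\dots,\sigma_{t-1}$ whether index $t$ is \emph{marked}. Call $I\subseteq[N]$ \emph{shattered} if every sign pattern on $I$ extends to a sequence $\sigma\in\{-1,+1\}^N$ under which all indices in $I$ are marked. The empty set is always shattered.

\begin{lemma}\label{lem:shatter}
If there are $\Psi$ shattered sets, the expected number of marked indices is at most $n\ln\Psi/\ln n$.
\end{lemma}

\begin{proof}
For a prefix $h$ of length $t-1$, let $\mathcal F(h)$ be the family of subsets of $\{t,\dots,N\}$ that are shattered using only extensions of $h$. It contains the empty set, and it contains the families $\mathcal F(h+)$ and $\mathcal F(h-)$ of the two one-step extensions. So $\ln|\mathcal F|$ is nonnegative, starts at $\ln\Psi$, and never increases as coins are revealed.

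Suppose that $t$ is marked after $h$. Then $\mathcal F(h)$ also contains $I\cup\{t\}$ for every $I\in\mathcal F(h+)\cap\mathcal F(h-)$. Therefore
\[
|\mathcal F(h)|\ge|\mathcal F(h+)|+|\mathcal F(h-)| .
\]
The ratios $\alpha_\pm=|\mathcal F(h\pm)|/|\mathcal F(h)|$ thus sum to at most $1$. By Gibbs' inequality, the expected decrease of $\ln|\mathcal F|$ in this step is
\[
\frac1n\ln\frac1{\alpha_+}+\Big(1-\frac1n\Big)\ln\frac1{\alpha_-}\ \ge\ \frac{\ln n}n .
\]
Summing over $t$ proves the lemma.
\end{proof}

\subsection{Analysis of the randomized algorithm}

Note that $2\le L\le3d/s$, and set
\[
n_1=8d,\qquad n_{k+1}=n_k^L,\qquad \epsilon_k=n_k^{-4},\qquad z_k=\epsilon_{k+1}^6 .
\]
Let $K$ be the least positive integer with $\epsilon_{K+1}\le1/T$. Then $K\le1+\Lambda/\log L$. For each $k\le K$ fix a Euclidean $z_k$-net $\mathcal N_k$ of $V_s$. By the standard volume bound we may take
\begin{equation}\label{eq:net}
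|\mathcal N_k|\le(3d/z_k)^s\le n_{k+1}^{25s}\le n_k^{75d}.
\end{equation}

\begin{algorithm}[H]
\caption{\sc Sparse Pricing with Random Checks}\label{alg:sparse}
\begin{algorithmic}
\State Give each level $k\le K$ a collection of $n_k^4$ empty lists
\For{$t=1,\dots,T$}
\State Let $k$ be the least level with a list that does not $\epsilon_{k+1}$-span $x_t$, or $K+1$ if there is none
\State If $k\le K$, append $x_t$ to the first such list of level $k$
\If{$\width_t>3\epsilon_k$}
\State Use Algorithm~\ref{alg:dense} \Comment{fallback round}
\ElsIf{$k=K+1$ or $\width_t\le\epsilon_{k+1}^2$}
\State Post $\min_{v'\in S_t}\ip{v'}{x_t}$ \Comment{safe round}
\Else
\State Let $H_t=\mathcal N_k\cap(S_t+z_k\B)$ \Comment{probe}
\State Let $m_t$ be least such that $\ip h{x_t}\le m_t$ for at least $|H_t|/n_k$ points $h\in H_t$
\State Draw $\sigma_t\in\{-1,+1\}$ with $\Pr[\sigma_t=+1]=1/n_k$, and post $m_t+2\sigma_tz_k$
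\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:obupper}
For $T\ge d^2$ and oblivious contexts, Algorithm~\ref{alg:sparse} has expected regret $O(d+d\Lambda/\log(2d/s))$. Consequently, for $2\le s\le d$,
\[
R^{\rm ob}=\Theta\left(d+\frac{d\log\log_dT}{\log(2d/s)}\right).
\]
\end{theorem}

Fix $v\in V_s$ and the context sequence. This fixes the level of every round. By Lemma~\ref{lem:span} each list has fewer than $4d$ entries, so a level $k\le K$ has fewer than $4dn_k^4$ rounds. We regard an independent coin $\sigma_t$ as drawn in each of these rounds, whether or not it is used.

In Steps 1 and 2 we fix $k\le K$ and write $n=n_k$, $z=z_k$ and $\epsilon=\epsilon_{k+1}$. A probe at this level is an \emph{overshoot} if $u_t<m_t-2z$, an \emph{undershoot} if $u_t\ge m_t+2z$, and a \emph{hit} otherwise. Its type is determined before its coin is drawn.

\subsubsection*{Step 1: Counting wrong guesses}

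\begin{lemma}\label{lem:miss}
In expectation, level $k$ has at most $150d$ overshoots and at most $75dn^2\ln n$ undershoots.
\end{lemma}

\begin{proof}
The sets $H_t=\mathcal N_k\cap(S_t+z\B)$ decrease with $t$, and they always contain a net point nearest to $v$. By \eqref{eq:net}, the total decrease of $\ln|H_t|$ is at most $75d\ln n$.

In an overshoot, the low price is posted with probability at least $1/2$ and is then rejected. Every $h\in H_{t+1}$ then has $\ip h{x_t}\le m_t-z<m_t$, so $\ln|H_t|$ falls by at least $\ln n$.

In an undershoot, the high price is posted with probability $1/n$ and is then accepted. Every $h\in H_{t+1}$ then has $\ip h{x_t}\ge m_t+z>m_t$, so $\ln|H_t|$ falls by at least $1/n$. Both bounds follow by summing the expected decreases.
\end{proof}

\subsubsection*{Step 2: Counting correct guesses}

\begin{lemma}\label{lem:hit}
In expectation, level $k$ has at most $40dn$ hits, of which at most $40d$ are rejections.
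\end{lemma}

\begin{proof}
In a hit the high price would be rejected and the low price would be accepted. Both are within $4z$ of $u_t$. Hence a hit at time $i$ gives
\begin{equation}\label{eq:hit}
\sigma_i\ip{v'-v}{x_i}\le4z\qquad\text{for all }t>i\text{ and all }v'\in S_t .
\end{equation}

Condition on the coins of all other levels. Fix $\tau\in\{-1,+1\}$, and mark a round $t$ of level $k$ if it is a hit and some $v'\in S_t$ has $\tau\ip{v'-v}{x_t}>\epsilon^2/2$. This depends only on the earlier coins of level $k$. Every probe has $\width_t>\epsilon^2$, so every hit is marked for at least one choice of $\tau$.

We claim that each shattered set $I$ has fewer than $4d$ elements. Otherwise Lemma~\ref{lem:span}, applied with parameter $\epsilon^3$, gives a $t\in I$ with
\[
\tau x_t=\sum_{i\in I,\ i<t}c_ix_i+r,\qquad\|c\|_1\le\epsilon^{-3},\qquad\|r\|_2\le\epsilon^3 .
\]
Since $I$ is shattered, there is a coin sequence under which all of $I$ is marked and $\sigma_ic_i\ge0$ for all $i\in I$ with $i<t$. In that run, \eqref{eq:hit} shows that every $v'\in S_t$ satisfies
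\[
\tau\ip{v'-v}{x_t}\le4z\epsilon^{-3}+2\epsilon^3=6\epsilon^3<\epsilon^2/2 .
\]
So $t$ is not marked in that run, a contradiction.

The level has fewer than $n^5$ rounds, so there are at most $n^{20d}$ shattered sets. Lemma~\ref{lem:shatter} gives at most $20dn$ marked rounds in expectation for each $\tau$. Finally, a hit is a rejection exactly when $\sigma_t=+1$, which has conditional probability $1/n$.
\end{proof}

\subsubsection*{Step 3: Controlling the fallback rounds}

\begin{lemma}\label{lem:fallback}
The probability that some fallback round is not coarse is $O(\log d/d)$.
\end{lemma}

\begin{proof}
Fallback rounds of level $1$ are coarse, because $\epsilon_1=w_0$. Suppose that a higher level has a fallback round. Take the least $k\ge1$ such that level $k+1$ has one, say at time $t$. At that time every list of level $k$ $\epsilon_{k+1}$-spans $x_t$. If one of these lists came entirely from safe rounds, $S_t$ would have width at most $\epsilon_{k+1}^2$ along each of its entries. This would give
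\[
\width_t\le\epsilon_{k+1}^2/\epsilon_{k+1}+2\epsilon_{k+1}=3\epsilon_{k+1},
\]
a contradiction. So each of the $n_k^4$ lists contains a probe or a fallback round. By the choice of $k$, fallback rounds can appear in these lists only if $k=1$, and then they are coarse.

Let $Y_k$ count the probes and the coarse fallback rounds of level $k$. We have shown that the event in the lemma implies $Y_k\ge n_k^4$ for some $k\le K$. Lemmas~\ref{lem:dense}, \ref{lem:miss} and \ref{lem:hit} give $\E Y_k=O(dn_k^2\ln n_k)=O(n_k^3\ln n_k)$. By Markov's inequality the probability is $O(\sum_k\ln n_k/n_k)=O(\log d/d)$.
\end{proof}

\subsubsection*{Step 4: Adding up the losses}

\begin{proof}[Proof of Theorem~\ref{thm:obupper}]
Consider the safe rounds and probes of a level $k\le K$. A sale in such a round loses at most $\width_t+3z_k\le6\epsilon_k$. There are fewer than $4dn_k^4$ of them, so together they lose at most $24d$. Rejections occur only in overshoots and hits, and by Lemmas~\ref{lem:miss} and \ref{lem:hit} their expected number is at most $190d$. The safe rounds of level $K+1$ lose at most $3\epsilon_{K+1}T\le3$.

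By Lemmas~\ref{lem:dense} and \ref{lem:fallback}, the fallback rounds lose $O(d+\Lambda\log d)$ in expectation. The total is
\[
O(dK+\Lambda\log d)=O\big(d+d\Lambda/\log(2d/s)\big).
\]
The matching lower bound is Theorem~\ref{thm:oblower}.
\end{proof}

\begin{remark}
Obliviousness is essential in Lemma~\ref{lem:hit}, where we first find a linear relation among the contexts and then choose the coins. The adversary of Section~\ref{sec:adaptive} would answer different coins with different contexts. Sparsity enters only through \eqref{eq:net}. The upper bound therefore holds for every set of hidden vectors in $\B$ that has $z$-nets of size at most $(3d/z)^s$ for all $z\le1$.
\end{remark}

\section{A Single Relevant Feature}\label{sec:one}

Both multiscale constructions use at least two nonzero coefficients. This is unavoidable, because for $s=1$ the costs of the dimension and of the horizon add.

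\begin{theorem}
For $s=1$ and $T\ge d^2$, each of $R^{\rm ob}$, $R^{\rm ad}$ and $R^{\rm det}$ is $\Theta(\sqrt d+\log\log T)$.
\end{theorem}

\begin{proof}
Kleinberg and Leighton \cite{KL} show that every randomized seller has expected regret $\Omega(\log\log T)$ when one product is offered repeatedly and its fixed value is drawn uniformly from $[0,1]$. Apply this with the context $e_1$. Together with Lemma~\ref{lem:base}, it gives the lower bound.

For the upper bound, consider the segments $I_j=S_t\cap\R e_j$. Let $k$ be the number of nonempty segments and let $\mu$ be their total length. Neither quantity ever increases. When $\mu>0$, let $\pi(q)$ be the least $q$-quantile of $\ip\cdot{x_t}$ under the normalized length measure on the segments. If this quantile is $0$, put $\pi(q)=1/T$ instead. The only possible atom of $\ip\cdot{x_t}$ is at $0$, so:
\begin{itemize}
\item a sale at a price of at least $\pi(q)$ multiplies $\mu$ by at most $1-q$;
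\item a rejection of $\pi(q)$ either multiplies $\mu$ by at most $q$ or costs at most $1/T$.
\end{itemize}
Rejections of the latter kind cost at most $1$ in total, and we ignore them. While $\mu>1/(2d)$, post $\pi(1/2)$. This costs $O(\log d)$.

From then on let $\nu=\max\{\mu,1/T\}\le1/(2d)$. For each nonempty segment let $a_j=\min_{v'\in I_j}\ip{v'}{x_t}$, so that the values on $I_j$ lie in $[a_j,a_j+\nu]$. Let $c$ be a median of the $a_j$. Since $\sum_ja_j^2\le\|x_t\|_2^2\le1$, we have $|c|\le\sqrt{2/k}$.

\emph{Case 1: some $a_j$ exceeds $c+2\nu$.} Post $c+2\nu$. A sale costs at most $2$ and empties at least half of the remaining segments, so it happens at most $\log d$ times. A rejection empties $I_j$ and costs at most $\sqrt{2/k}+1/d$. Summing over $k\le d$, this case costs $O(\sqrt d)$.

\emph{Case 2: every $a_j$ is at most $c+2\nu$.} Then $u_t\le c+3\nu$. Post $\max\{c-\nu,\pi(\sqrt\mu)\}$, omitting the second term if $\mu\le1/T$. A rejection of $c-\nu$ empties at least half of the remaining segments, so it happens at most $\log d$ times. A rejection of $\pi(\sqrt\mu)$ replaces $\mu\le1/4$ by at most $\mu^{3/2}$, so it happens $O(\log\log T)$ times. A sale costs at most $4\nu$. If $\mu>1/T$, it also lowers $\sqrt\mu$ by at least $\mu/2$. Hence the sales in this case cost $O(1)$ in total.
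\end{proof}

\end{document}
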